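\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cG{{\mathcal G}}
\def\cR{{\mathcal R}}
\def\bx{{\boldsymbol x}}
\def\bz{{\boldsymbol z}}
\def\bbm{{\boldsymbol m}}
\def\NN{{\rm NN}}
\def\pa{{\rm pa}}
\def\rt{{\rm r}}
\def\ReLU{{\rm ReLU}}
\def\Ent{{\rm Ent}}
\def\Var{{\rm Var}}
\def\normalize{{\rm normalize}}
\def\Sq{{\sf D}_2^2}
\def\eps{\varepsilon}

\title{Belief Propagation in Narrow Networks: Width Lower Bounds for Classification and Denoising in Generative Hierarchical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolutional networks (ConvNets) and U-Nets can imitate belief propagation in generative hierarchical models. The constructions that show this use blocks whose width is polynomial in the number of pixels $d$, and they leave open how much of that width is needed.

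We prove that polynomial width is unavoidable for classification. There are binary models, with bounded branching and bounded potentials, whose Bayes classifier is right $99\%$ of the time, while a ConvNet with $C$ channels and blocks of depth $J$ and width $D$ has accuracy $1/2+o(1)$ unless $JC\log(CD)=\Omega(\log d)$. The bound is unconditional and allows arbitrary real weights. Once $C$ exceeds a constant, a matching construction shows that the required width is $d^{\Theta(1/(JC))}$, up to a factor polynomial in $C$. For denoising in binary models, we determine the optimal U-Net width up to a constant factor. It is bounded in $d$ at every fixed accuracy $\delta$, and it changes behavior at the Kesten--Stigum threshold. It is always $O((d/\delta)^{1/4})$, and neither exponent can be lowered in general.
\end{abstract}

\section{Introduction}

ConvNets and U-Nets process an image through a pyramid of resolutions, passing a short vector of channels from each location to the next resolution. Mei \cite{Mei24} gave this design a probabilistic explanation: when the data come from a generative hierarchical model (GHM), both architectures can imitate belief propagation. On a tree with $L$ layers and $d$ leaves, his networks reach accuracy $\delta$ with blocks of width $O(d\,3^L/\delta)$ for classification and $O(d\,18^L/\delta)$ for denoising. These widths produce the powers of $d$ in his sample complexity bounds, and he asks how far a finer analysis can reduce them \cite[Remarks 2 and 4]{Mei24}.

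One could hope to remove the powers of $d$ altogether. Each block approximates a fixed smooth function of a few variables. The learning loss is an average over typical inputs. There is also no information bottleneck, because one real channel can store all the pixels below it. We show that this hope is right for denoising and wrong for classification:
\begin{center}
\emph{Classification in a GHM can require order $\log d$ bits of precision,\\ and a ConvNet supplies them at the rate depth $\times$ channels $\times$ $\log$(width).}
\end{center}
Section~\ref{sec:model} defines the model. In Section~\ref{sec:cls}, we construct GHMs in which the label is almost determined by the image, yet every ConvNet of \cite{Mei24} with width $d^{o(1)}$ has vanishing correlation with it. We then determine how extra channels and deeper blocks reduce the necessary width. Unlike the lower bounds for message passing in \cite{JKLM19}, ours do not limit the number of bits in a message. In Section~\ref{sec:dns}, we find the optimal width of the U-Nets of \cite{Mei24} on binary models, as a function of both $d$ and $\delta$.

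\section{The generative hierarchical model}\label{sec:model}

Consider the complete $m$-ary tree with root $\rt$ in layer $0$ and $d=m^L$ leaves in layer $L$, where $m,L\ge2$. A node $v$ has parent $\pa(v)$, children $\cC(v)$, and rank $\iota(v)\in[m]$ among its siblings. A node in layer $\ell$ has \emph{height} $L-\ell$. Each node carries a state $x_v\in[S]$. The root state $y$ is the label, and the leaf states $\bx\in[S]^d$ form the image.

\paragraph{The model class.} We write $\cG(m,L,S,K)$ for the set of laws
\begin{equation}\tag{GHM}
\mu_\star\big((x_v)_v\big)\ \propto\ \prod_{v\ne\rt}\psi_v(x_{\pa(v)},x_v),\qquad 1/K\le\psi_v\le K,
\end{equation}
in which $\psi_v$ depends only on the layer and rank of $v$. These are the models satisfying Assumptions 1 and 2 of \cite{Mei24} on a regular tree. Unless stated otherwise, implied constants may depend on $m,S,K$ and on nothing else.

\section{Classification in GHMs}\label{sec:cls}

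\paragraph{The ConvNet architecture.} A \emph{block} is a ReLU network with $J\ge1$ hidden layers of width $D$ and an affine output layer. A ConvNet with $C\ge S$ channels starts from $h_v=x_v$ at the leaves and computes
\begin{equation}\tag{ConvNet}
q_v=\NN_v(h_v)\in\R^C,\qquad h_v=\normalize\Big(\sum_{v'\in\cC(v)}q_{v'}\Big),\qquad
\mu_\NN(\cdot|\bx)={\rm softmax}(h_{\rt,1},\dots,h_{\rt,S}).
\end{equation}
Here each $\NN_v$ is a block, and $\normalize$ subtracts the largest coordinate from every coordinate. The network is \emph{tied} if $\NN_v$ depends only on the layer and rank of $v$. The architecture of \cite{Mei24} is the tied case with $J=2$ and $C=S$. (Its blocks have biases only in the first layer, which changes the width by at most one.) As in that paper, we use the loss
\[
\Sq(\mu_\NN,\mu_\star)=\E\sum_{s\in[S]}\big(\mu_\NN(s|\bx)-\mu_\star(s|\bx)\big)^2 .
\]

\paragraph{Width lower bound.} Our main result separates narrow ConvNets from the Bayes classifier on typical inputs.

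\begin{theorem}[Narrow ConvNets cannot classify]\label{thm:lower}
For every $\eps\in(0,1/4)$ there are $m$ and $c>0$ such that, for all large $L$, some $\mu_\star\in\cG(m,L,2,10)$ with a uniform label has the following properties.
\begin{itemize}
\item[(a)] The Bayes classifier errs with probability at most $\eps$.
\item[(b)] Every ConvNet with $JC\log(2CD)\le c\log d$, tied or not and with arbitrary real weights, satisfies
\[
\sup_t\Big|\P\big(\mu_\NN(2|\bx)>t\mid y=2\big)-\P\big(\mu_\NN(2|\bx)>t\mid y=1\big)\Big|\le d^{-c}.
\]
In particular, its accuracy is at most $1/2+d^{-c}$, and $\Sq(\mu_\NN,\mu_\star)\ge 1/2-2\eps-d^{-c}$.
\end{itemize}
\end{theorem}
Appendix~\ref{app:lower} contains the proof.

\begin{remark}
The constant classifier $(1/2,1/2)$ already has $\Sq\le1/2$. With $J=C=2$, the theorem therefore shows that the requirement of polynomial width in \cite[Theorems 1 and 3]{Mei24} cannot be relaxed to $D=d^{o(1)}$. This holds for every sample size, weight bound and training method.
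\end{remark}

\begin{remark}[Two extensions]\label{rmk:ext}
Only the lowest $O(\log\log d)$ layers need to be narrow. After decreasing $c$, part (b) still holds if everything above them is replaced by any ReLU network with $O(\log d)$ layers and $d^{O(1)}$ units. The same model also defeats every leaf-to-root message passing algorithm whose messages take at most $d^{c}$ values. Both claims are checked at the end of Appendix~\ref{app:lower}.
\end{remark}

\paragraph{A matching upper bound.} The product $JC\log D$ also governs what ConvNets can achieve.

\begin{theorem}[Trading width for channels and depth]\label{thm:upper}
There is $A=A(m,S,K)$ with the following property. For all $\mu_\star\in\cG(m,L,S,K)$, $\delta\in(0,1)$, $J\ge2$ and $C>2mS$, some tied ConvNet with
\[
D\le C^A(d/\delta)^{A/(JC)}+A/\delta
\]
and weights bounded by $(Cd/\delta)^A$ satisfies $\max_{y,\bx}|\log\mu_\NN(y|\bx)-\log\mu_\star(y|\bx)|\le\delta$.
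\end{theorem}
Appendix~\ref{app:upper} contains the proof.

\begin{remark}
Let $D_{\rm cls}$ be the least width that reaches accuracy $1-2\eps$ on the model of Theorem~\ref{thm:lower}. For large $L$, uniformly over $J\ge2$ and $C>4m$, the two theorems give
\[
\log(C\,D_{\rm cls})\ \asymp\ \log C+\frac{\log d}{JC},
\]
with constants depending on $\eps$. With a constant number of channels, polylogarithmic width needs blocks of depth $\Omega(\log d/\log\log d)$. Conversely, order $\log d$ channels bring the width down to a power of $\log d$ even when $J=2$.
\end{remark}

\subsection{Proof strategy: a small loss of information is amplified}

We cut the image into patches of polylogarithmic size and divide the pixels of each patch between two parties, Alice and Bob. Their pixels meet at $k\asymp\log^2d$ nodes of the patch. The proof of Theorem~\ref{thm:lower} has three steps.

\paragraph{A narrow network compresses each patch.} Suppose Alice and Bob hold vectors in $\R^C$. They can find out which of $D$ neurons fire on the sum of these vectors using $O(C\log D)$ bits on average. After $O(kJC\log(2CD))$ bits, the output of the patch is thus a sum of one vector from each party. A covering argument discretizes these two vectors while rarely changing the final decision (Lemma~\ref{lem:compress}).

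\paragraph{Compression loses information.} The exact posterior mean at the top of a patch contains a bilinear form of rank $k$ in the two parties' data. A transcript with a small multiple of $k\log d$ bits cannot determine this form accurately. The information lost is at least a small negative power of $d$ (Lemma~\ref{lem:loss}).

\paragraph{The upper layers amplify the loss.} Weak observations of a sufficiently skewed bit are superadditive: together they carry more $\chi^2$-information than the sum of their separate contributions. We tune the upper layers so that exact belief propagation keeps a constant amount of information. A degraded observation gains less from superadditivity, so it falls behind geometrically (Lemma~\ref{lem:amplify}). Order $\log d$ layers turn the initial loss into an almost total one.

\medskip
For Theorem~\ref{thm:upper}, we run belief propagation in its multilinear form and store each message as a list of large digits, one per channel. A block multiplies digits and adds the results without carrying.

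\section{Denoising in GHMs}\label{sec:dns}

Now let $S=2$, let $\bz$ be $\bx$ plus standard Gaussian noise, and let $\bbm_\star(\bz)=\E[\bx|\bz]$.

\paragraph{The U-Net architecture.} We use the U-Net of \cite[Section 4]{Mei24}, which has $C=J=2$. It normalizes the input of every block, so only the difference between the two channels matters. In terms of these differences, it starts from $h_v=z_v-3/2$ at the leaves and computes
\begin{equation}\tag{UNet}\label{eq:unet}
\begin{aligned}
q_v&=g_{\downarrow,v}(h_v), &\qquad h_v&=\textstyle\sum_{v'\in\cC(v)}q_{v'},\\
b_\rt&=h_\rt, & b_v&=g_{\uparrow,v}(b_{\pa(v)}-q_v)+h_v .
\end{aligned}
\end{equation}
Its output at a leaf is $\bbm_\NN(\bz)_v=1+\varsigma(b_v)$, where $\varsigma(t)=1/(1+e^{-t})$. Each $g(t)$ is the difference of the two outputs of a block applied to $\normalize(0,t)$, and blocks are tied as before. Hence $g$ is piecewise linear with at most $2(D+1)^2$ pieces. Any scalar ReLU network with two hidden layers of width $D$ can serve as $g$.

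\paragraph{The optimal width.} Let $D_{\rm dns}$ be the least $D$ such that every model in $\cG(m,L,2,K)$ has a U-Net of width $D$ with $\sup_{\bz}\|\bbm_\NN(\bz)-\bbm_\star(\bz)\|_\infty\le\delta$. No bound is placed on the weights. By \cite[Theorem 6]{Mei24}, $D_{\rm dns}=O(d\,18^L/\delta)$. Define
\[
\tau=\frac{K^2-1}{K^2+1},\qquad \Gamma_n=\sum_{j=0}^n(m\tau^2)^j,\qquad
L_\delta=\min\Big\{L,\Big\lceil\frac{\log(1/\delta)}{\log(1/\tau)}\Big\rceil\Big\}.
\]

\begin{theorem}[Optimal width of binary U-Nets]\label{thm:unet}
Fix $m\ge2$ and $K>1$. There is $\delta_0>0$ such that, uniformly over $L\ge2$ and $\delta\le\delta_0$,
\[
D_{\rm dns}\ \asymp\ \big(\Gamma_{L_\delta}/\delta\big)^{1/4}.
\]
\end{theorem}
Appendix~\ref{app:unet} contains the proof.

\begin{remark}
The equation $m\tau^2=1$ is the Kesten--Stigum threshold of the most strongly coupled Ising model in the class. Below it, $D_{\rm dns}\asymp\delta^{-1/4}$. Above it,
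\[
D_{\rm dns}^4\ \asymp\ \min\Big\{d\,\tau^{2L}/\delta,\ \ \delta^{\,1-\log m/\log(1/\tau)}\Big\}.
\]
In all cases the width is bounded in $d$ for fixed $\delta$, and it is $O((d/\delta)^{1/4})$. A bound $O(d^a\delta^{-b})$ that holds for every $K$ must have $a,b\ge1/4$. For $b$, fix $L$ and let $\delta\to0$. For $a$, take $\delta=\tau^L$, let $L\to\infty$, and then let $K\to\infty$.
\end{remark}

\subsection{Proof strategy: counting the influence of distant pixels}

Two hidden layers of width $D$ provide order $D^2$ linear pieces, so one message can be computed with error of order $D^{-4}$. About $m^j$ leaves lie at distance $2j$ from a given leaf, and each has influence at most $\tau^{2j}$ on it. Messages are bounded, so everything above height $n$ has total influence $O(\tau^n)$. This gives the upper bound. For the lower bound, we move pairs of sibling pixels in a direction that leaves their pooled output unchanged. Curvature makes the exact message move by order $D^{-4}$, and we give all these changes the same sign.

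\section{Further related work}

\paragraph{Networks that imitate belief propagation.} The closest work is \cite{Mei24}, whose models and architectures we adopt. Oko, Lin, Cai and Mei \cite{OLCM25} obtain efficient approximations by transformers whose embedding dimension and feed-forward depth grow with $L$. Both are constructions. Theorems~\ref{thm:lower} and \ref{thm:upper} quantify how much growth of this kind a ConvNet needs.

\paragraph{Restricted inference on trees.} Jain, Koehler, Liu and Mossel \cite{JKLM19} proved that message passing over a fixed finite alphabet cannot reach the Kesten--Stigum threshold of the Ising model. We follow them in tracking the second moment of a posterior mean under compression. In our model, which is inhomogeneous, the alphabet must be exponentially large in $L$, and real messages do not help unless the blocks are large. Moitra, Mossel and Sandon \cite{MMS20} give lower bounds against ${\sf AC}^0$ and prove ${\sf NC}^1$-hardness. The former do not cover threshold gates, and the latter limits threshold circuits only under a complexity assumption. The superadditivity we use is the known reason why asymmetric binary channels can beat the Kesten--Stigum bound \cite{Mos01,CLM18,LN19}. Janson and Mossel \cite{JM04} showed that reconstruction below that bound is destroyed by strong noise at the leaves. We need it to be destroyed by an arbitrary, polynomially small loss.

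\paragraph{Lower bounds for ReLU networks.} Vardi, Reichman, Pitassi and Shamir \cite{VRPS21} apply communication complexity to networks with real weights, paying for each neuron separately. Lemma~\ref{lem:rect} pays only $C\log D$ for a whole layer, and this is what makes our width bound polynomial. Aamand et al.\ \cite{ACI22} bound the communication and size that graph networks need to simulate the Weisfeiler--Lehman test. Krishnan and Mossel \cite{KM26} give depth--width bounds for exact computation on binary inputs. Our covering step combines Dudley's packing argument \cite{Dud78} with the layerwise sign counting of \cite{BMM98}, which is also our source for digit extraction. The proof of Theorem~\ref{thm:unet} uses the spline construction of \cite{DDFHP22}, the contraction of message errors as in \cite{IFW05}, and the comparison of curvature with linear pieces as in \cite{Yar17}.

\section{Conclusions and Discussions}

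The polynomial width in \cite{Mei24} has a different status in the two tasks. For binary denoising it disappears at fixed accuracy, because a pixel depends only weakly on distant parts of the tree. For classification it is necessary even to beat random guessing, unless the network is given more channels or deeper blocks.

Several questions remain. Our hard model has a large constant branching number and finely tuned potentials, and the exponent $c$ is small. For the binary ConvNets of \cite{Mei24}, Appendix~\ref{app:unet} shows that the best exponent is at most $1/4$, but we do not know its value. Nor do we know whether a fixed homogeneous model can force polynomial width. Finally, Theorem~\ref{thm:unet} concerns two states and uniform error, and the optimal width for $S\ge3$ or for mean squared error is open.

\appendix

\section{Technical preliminaries}

We use the classical count of faces in a hyperplane arrangement. The number of sign vectors in $\{-,0,+\}^M$ realized by $M$ affine functions on $\R^C$ is at most
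\begin{equation}\label{eq:faces}
\textstyle\sum_{i\le C}2^i\binom Mi\le(2M+1)^C .
\end{equation}

Let $\cA,\cB$ be finite sets and let $U$ be the uniform law on $\cA\times\cB$. A \emph{rectangle} is a product of a subset of $\cA$ and a subset of $\cB$. A partition $\cR$ has entropy $\Ent(\cR)=\sum_{R\in\cR}U(R)\log(1/U(R))$. If each cell is refined by a partition of entropy at most $t$ relative to that cell, the entropy rises by at most $t$.

\begin{lemma}[Fixing many signs in low dimension]\label{lem:rect}
Let $a:\cA\to\R^C$ and $b:\cB\to\R^C$, and let $\phi_1,\dots,\phi_M$ be affine functions on $\R^C$. Then $\cA\times\cB$ has a partition into rectangles, of entropy at most $4C\log(4M^2+1)$, such that the sign of every $\phi_j(a(x)+b(x'))$ is constant on each cell.
\end{lemma}

\begin{proof}
We induct on $|\cA||\cB|$; a single point needs no partition. Write $\phi_j(a(x)+b(x'))=u_j(x)-u'_j(x')$, with $u_j$ affine in $a(x)$ and $u'_j$ affine in $b(x')$. Let $T_j$ consist of the $i/(2M)$-quantiles of $u_j$ for $i\in[2M]$. Each open interval of $\R\setminus T_j$ then contains $u_j$ with probability at most $1/(2M)$.

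Partition $\cA$ by the signs of $u_j-t$ for all $j$ and $t\in T_j$. Partition $\cB$ in the same way using $u'_j-t$. By (\ref{eq:faces}), there are at most $(4M^2+1)^{2C}$ product cells. Call a cell bad if, for some $j$, it places $u_j$ and $u'_j$ in the same open interval. All signs are constant on the other cells. By independence, the bad cells have total mass at most $1/2$, so each is a proper subset and can be refined by induction. The resulting entropy is at most $2C\log(4M^2+1)+\frac12\cdot4C\log(4M^2+1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Parameters.} Let $\alpha$ be the absolute constant of Lemma~\ref{lem:amplify}, and fix $m\ge24/(\alpha^2\eps)$. Let $k=m^{\ell_0}$ be the least power of $m$ that is at least $L^2$. Put
\[
h=2\ell_0+1,\qquad N=m^h=mk^2,\qquad \rho=\exp(-\alpha^2L/1200).
\]
Thus $N$ is polynomial in $L$, while $\rho$ is a negative power of $d$. We assume throughout that $L$ is large.

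\paragraph{The model.} We rename the two states of each node $v$ as real numbers $\sigma_v$, with a reference law $\pi_v$. At the root and the leaves, $\pi_v$ is uniform on $\{\pm1\}$. At every other node, $\pi_v=\pi$, where $\pi(2)=1/5$ and $\pi(-1/2)=4/5$. Under $\pi$,
\[
\E\sigma=0,\qquad \E\sigma^2=1,\qquad \E\sigma^3=\gamma:=3/2,\qquad \sigma^2=1+\gamma\sigma .
\]
The potentials are the transition probabilities
\[
\psi_v(\sigma_{\pa(v)},\sigma_v)=\pi_v(\sigma_v)\,(1+\theta_v\sigma_{\pa(v)}\sigma_v).
\]
Each $\sigma_v$ then has law $\pi_v$, and
\begin{equation}\label{eq:linear}
\E[\sigma_v|\sigma_{\pa(v)}]=\theta_v\sigma_{\pa(v)},\qquad \E[\sigma_{\pa(v)}|\sigma_v]=\theta_v\sigma_v .
\end{equation}
For $v$ of height $j$, let $X_v=\E[\sigma_v\mid\text{leaves below }v]$ and $\chi_j=\E X_v^2$. The number $\chi_j$ depends only on the parameters at heights below $j$. We may therefore define
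\[
\theta_v=\begin{cases}
\rho\,2^{-\iota(v)}, & j=0,\\
2^{-1-(\iota(v)-1)m^j}, & 0<j<\ell_0,\\
1/2, & \ell_0\le j<h,\\
\big(\min\{2,\alpha^2/\chi_j\}/m\big)^{1/2}, & h\le j\le L-2,\\
1/4, & j=L-1 .
\end{cases}
\]
All entries of $\psi_v$ lie in $[1/10,1]$, so the model belongs to $\cG(m,L,2,10)$.

\paragraph{Patches.} A \emph{patch} is the subtree below a node $p$ of height $h$. It has $N$ leaves. Its $k$ nodes of height $\ell_0+1$ are called \emph{junctions}. Alice owns the leaves below the first child of each junction, and Bob owns the others. This writes the configurations of the patch as a product $\cA\times\cB$.

Given all non-leaf states, the leaves of a patch are independent of all other leaves. Their density with respect to $U$ lies between $(1-\rho)^N$ and $(1+\rho)^N$. Consequently,
\begin{equation}\label{eq:flat}
\text{given the leaves outside a patch, its leaves have density in $[1/2,2]$ with respect to $U$.}
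\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
{\bf Step 1. Exact inference.} Lemma~\ref{lem:loss}, applied to the trivial partition, gives $\chi_h\ge\rho^5$. Let $h\le j\le L-2$. By (\ref{eq:linear}), the leaves below a node $v$ of height $j$ give its parent the posterior mean $\theta_vX_v$, and $|\theta_vX_v|\le2\sqrt{2/m}\le\alpha$. So Lemma~\ref{lem:amplify} applies at the parent, with
\[
s_j=m\theta_v^2\chi_j=\min\{2\chi_j,\alpha^2\},
\]
and yields $\chi_{j+1}\ge s_j$. After at most $5\log_2(1/\rho)\le L/4$ steps, $s_j$ reaches $\alpha^2$ and stays there. Hence $s_j=\alpha^2$ for at least $L/2$ values of $j$, and $\chi:=\chi_{L-1}\ge\alpha^2$.

Given $\sigma_\rt$, the $m$ subtrees of the root are independent. The leaves below $v\in\cC(\rt)$ have density $1+\sigma_\rt X_v/4$ with respect to their marginal law. Therefore $\E[X_v|\sigma_\rt]=\sigma_\rt\chi/4$ and $\E[X_v^2|\sigma_\rt]\le3\chi/2$. By Chebyshev's inequality, the sign of $\sum_{v\in\cC(\rt)}X_v$ differs from $\sigma_\rt$ with probability at most $24/(m\chi)\le\eps$. This proves (a).

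{\bf Step 2. Inference by the network.} Fix a ConvNet as in (b) and a threshold $t\in(0,1)$, and let $f(\bx)=1\{\mu_\NN(2|\bx)>t\}$. Other thresholds make $f$ constant. Take the partitions $\cR_p$ and the function $\bar f$ from Lemma~\ref{lem:compress}. If $c$ is small enough, then $\Ent(\cR_p)\le\frac k8\log(1/\rho)$ for every $p$.

For a non-root node $v$ of height $j\ge h$, let $Y'_v$ list the cells that contain the patches below $v$. Put
\[
X'_v=\E[\sigma_v|Y'_v],\qquad \chi'_v=\E (X'_v)^2,\qquad \omega_v=\frac{\chi'_v}{\chi_j-\chi'_v}.
\]
Lemma~\ref{lem:loss} gives $\omega_v\le\rho^{-5}$ at height $h$. Passing to the parent multiplies both posterior means by $\theta_v$, which preserves this ratio. By Lemma~\ref{lem:amplify}, the largest $\omega_v$ is thus multiplied by at most $1-s_j/80$ from height $j$ to height $j+1$. For $v\in\cC(\rt)$ we get
\[
\chi'_v\le\omega_v\le\rho^{-5}\exp(-\alpha^2L/160)\le\rho^2 .
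\]

Given $\sigma_\rt$, the variable $Y'_v$ has density $1+\sigma_\rt X'_v/4$ with respect to its marginal law. Its two conditional laws are therefore within total variation distance $\E|X'_v|/4\le\rho/4$. Now $\bar f$ is a function of these $m$ conditionally independent variables, and $\P(f\ne\bar f)\le1/d$. After decreasing $c$ if necessary,
\[
\big|\E[f|y=2]-\E[f|y=1]\big|\le m\rho/4+2/d\le d^{-c}.
\]

Taking $t=1/2$ bounds the accuracy. Integrating over $t$ shows that the covariance of $\mu_\NN(2|\bx)$ and $1\{y=2\}$ is at most $d^{-c}/4$. The risk $2\E(1\{y=2\}-\mu_\NN(2|\bx))^2$ is therefore at least $1/2-d^{-c}$. The Bayes risk is $2\E[\mu_\star(1|\bx)\mu_\star(2|\bx)]\le2\eps$. Since $\Sq$ is the difference of these risks, (b) follows.
\end{proof}

\subsection{Auxiliary lemmas}

\begin{lemma}[Compression of patches]\label{lem:compress}
Let $f(\bx)=1\{\mu_\NN(2|\bx)>t\}$ for a ConvNet with $\Lambda=JC\log(2CD)$. Each patch $p$ has a partition $\cR_p$ into rectangles, with $\Ent(\cR_p)=O(k\Lambda)$, such that some function $\bar f$ of the cells containing the patches satisfies $\P(f\ne\bar f)\le1/d$.
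\end{lemma}

\begin{proof}
Write $\bar h_v=\sum_{v'\in\cC(v)}q_{v'}$ and $M=C^2D$. The map $\bar h_v\mapsto q_v$ has $J+1$ stages: the normalization and the $J$ hidden layers. Once the signs of earlier stages are fixed, a stage is decided by the signs of at most $M$ affine functions of $\bar h_v\in\R^C$. Once all signs are fixed, the map is affine.

{\bf Step 1. Linearization.} Call a vector \emph{additive} on a rectangle if it equals $a(x)+b(x')$ there, where $x$ and $x'$ are the data of Alice and Bob. At a junction, $\bar h_v$ is additive everywhere. Process the nodes of heights $\ell_0+1,\dots,h-1$ in the patch from the bottom up; there are fewer than $2k$ of them.

Suppose $\bar h_v$ is additive on every current cell. After $J+1$ rounds of refinement by Lemma~\ref{lem:rect}, so is $q_v$. Sums of additive vectors are additive, so the process can continue. It ends with a partition of entropy $O(k\Lambda)$ such that $\bar h_p$ is additive on each cell.

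{\bf Step 2. Discretization.} We treat the two shares of every patch one at a time. Each share is replaced by a representative that depends only on that share and its cell from Step 1, and that keeps the patch in this cell. Let $f'$ denote $f$ composed with the replacements made so far.

Consider Alice's share of patch $p$ and a cell $R=\cA'\times\cB'$. Bob's share is treated symmetrically. Let the \emph{context} $w$ consist of all other leaves of the image, drawn from its law given that the patch lies in $R$. On $\cA'$, define
\[
{\rm dist}(x,\tilde x)=\P_w\big(f'(x,w)\ne f'(\tilde x,w)\big).
\]
Let $Z\subseteq\cA'$ be a maximal set whose pairwise distances exceed $\eta=1/(8d^2)$. Replace each $x\in\cA'$ by a point of $Z$ within distance $\eta$. By (\ref{eq:flat}), each $x$ has probability at most $4/|\cA'|$ given $w$ and $R$. Doing this in every cell thus changes $f'$ with probability at most $4\eta$. There are at most $2d$ shares, so the final function $\bar f$ satisfies $\P(f\ne\bar f)\le1/d$.

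It remains to bound $|Z|$. Draw $T=2N/\eta$ independent contexts. A given pair in $Z$ agrees on all of them with probability at most $e^{-2N}$, and there are at most $4^N$ pairs. Hence some $T$ contexts separate all points of $Z$.

In each of these contexts, $f'$ depends on $x$ only through the same vector $a(x)\in\R^C$. This vector enters only the path from $p$ to the root, which has at most $L(J+1)$ stages, counting the final threshold. If all earlier signs are fixed in all $T$ contexts, the next stage involves at most $TM$ affine functions of $a(x)$. Applying (\ref{eq:faces}) stage by stage gives
\begin{equation}\label{eq:cover}
\log|Z|\le L(J+1)\,C\log(2TM+1)=O(L^2\Lambda)=O(k\Lambda).
\end{equation}
Finally, refine each cell according to the two representatives. The new cells are rectangles, they determine $\bar f$, and the entropy is still $O(k\Lambda)$.
\end{proof}

\begin{lemma}[Information loss in a patch]\label{lem:loss}
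Let $\cR$ partition the configurations of patch $p$ into rectangles, with $\Ent(\cR)\le\frac k8\log(1/\rho)$. Let $X'_p$ be the mean of $\sigma_p$ given the cell. Then $\E X_p^2-\E(X'_p)^2\ge\rho^5$.
\end{lemma}

\begin{proof}
{\bf Step 1. A bilinear term.} For fixed leaf values $x_u\in\{\pm1\}$, Bayes' rule gives
\[
X_p=\frac{\E\big[\sigma_p\prod_u(1+\theta_u\sigma_{\pa(u)}x_u)\big]}{\E\big[\prod_u(1+\theta_u\sigma_{\pa(u)}x_u)\big]},
\qquad |\theta_u\sigma_{\pa(u)}|\le\rho .
\]
The states are centered, so the numerator is $O(\rho N)$ and the denominator is $1+O(\rho^2N^2)$. Up to $O(\rho^3N^3)$, the ratio therefore equals the terms of degree one and two in the numerator. Condition on the last common ancestor of two leaves $u\ne u'$ and use (\ref{eq:linear}). This shows that the coefficient of $x_ux_{u'}$ is $\gamma$ times the product of $\theta$ over the union of the paths from $p$ to $u$ and to $u'$.

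Below a node of height $\ell_0$, the $k$ leaves can be numbered $i=0,\dots,k-1$ so that the path to leaf $i$ has product $\rho\,2^{-\ell_0}2^{-i}$. Assign to this node the number $\sum_i2^{-i-1}x_i$. Under $U$, it is uniform on the midpoints of $2^k$ equal subintervals of $[-1,1]$. For a junction $w$, let $\xi_w$ be the number of its first child, and let $\xi'_w$ be the sum of the numbers of its other children. Collecting the terms that involve both parties, we obtain
\begin{equation}\label{eq:bilinear}
X_p=F(x)+F'(x')+\lambda\,\xi^{\sf T}H\xi'+O(\rho^3N^3),\qquad \lambda=\gamma\rho^2\,16^{-\ell_0}\ge\rho^2/k .
\end{equation}
Here $H_{ww'}=2^{j}$ when the last common ancestor of the junctions $w,w'$ lies $j$ layers below $p$. Let $B_j$ be the $0$--$1$ matrix recording whether two junctions share their ancestor $j$ layers below $p$. Each $B_j$ is positive semidefinite, $B_{\ell_0}=I$, and $H=B_0+\sum_{j=1}^{\ell_0}2^{j-1}B_j$. Hence $H\succeq I$.

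{\bf Step 2. Variance on a rectangle.} Add independent noise, uniform on $[-2^{-k},2^{-k}]$, to every coordinate of $\xi$ and $\xi'$. Since $k\ge L^2$, the expansion (\ref{eq:bilinear}) remains valid. Under $U$, each of the two vectors now has density at most $2^{-k}$ on $\R^k$.

Condition $U$ on a rectangle $R=\cA'\times\cB'$ whose sides have relative sizes $u$ and $u'$. The parties remain independent, and the densities of $\xi$ and $\xi'$ are at most $2^{-k}/u$ and $2^{-k}/u'$. The Gaussian maximizes entropy for a given covariance, so their covariance matrices satisfy
\[
(\det\Sigma)^{1/k}\ge u^{2/k}/5,\qquad (\det\Sigma')^{1/k}\ge(u')^{2/k}/5 .
\]
The centered form $(\xi-\E\xi)^{\sf T}H(\xi'-\E\xi')$ is orthogonal to every function of one party's data and noise. By the arithmetic--geometric mean inequality, its variance is
\[
{\rm tr}(\Sigma H\Sigma'H)\ge k\,\big(\det\Sigma\,\det\Sigma'\,(\det H)^2\big)^{1/k}\ge U(R)^{2/k}/25 .
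\]
With (\ref{eq:bilinear}), this gives
\[
\Var_U(X_p|R)^{1/2}\ge\frac{\rho^2}{5k}\,U(R)^{1/k}-O(\rho^3N^3).
\]

By Markov's inequality, the cells with $U(R)^{1/k}\ge\rho^{1/4}$ have total mass at least $1/2$ under $U$. For large $L$, each of them has $\Var_U(X_p|R)\ge4\rho^5$. Since $X'_p$ is the conditional mean of $X_p$ given the cell, (\ref{eq:flat}) yields
\[
\E X_p^2-\E(X'_p)^2=\E(X_p-X'_p)^2\ge\tfrac12\sum_RU(R)\Var_U(X_p|R)\ge\rho^5.\qedhere
\]
\end{proof}

\begin{lemma}[Amplification of information loss]\label{lem:amplify}
There is an absolute constant $\alpha\in(0,1/8]$ with the following property. Let $\sigma\sim\pi$, and let $Y_1,\dots,Y_m$, with $m\ge2$, be independent given $\sigma$. Suppose that $a_i=\E[\sigma|Y_i]$ satisfies $|a_i|\le\alpha$ and $\E a_i^2=s/m$, where $0<s\le\alpha^2$. Then $\chi:=\E\big[\E[\sigma|Y_1,\dots,Y_m]^2\big]\ge s$.

Moreover, let $Y'_i$ be a function of $Y_i$, and define $a'_i$ and $\chi'$ from these variables. If $\E(a'_i)^2\le rs/m$ for all $i$, where $r<1$, then
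\[
\frac{\chi'}{\chi-\chi'}\le\Big(1-\frac s{80}\Big)\frac r{1-r}.
\]
\end{lemma}

\begin{proof}
All implied constants in this proof are absolute.

{\bf Step 1. Combining two observations.} An observation with posterior mean $a$ has likelihood $1+\sigma a$ with respect to its marginal law. Take two conditionally independent observations with posterior means $a$ and $b$. Their joint law has density $1+ab$ with respect to the product of the marginals. Their joint posterior mean is $a*b=(a+b+\gamma ab)/(1+ab)$. Its $p$-th moment is therefore $\E\,\Phi_p(a)$, where
\[
\Phi_p(a)=\E_b\big[(1+ab)(a*b)^p\big]
\]
and each of $a,b$ follows its marginal law. We have $\Phi_p(0)=\E b^p$ and $\E a=\E b=0$. Differentiating twice gives
\[
\tfrac12\Phi_2''(a)=\E_b\,\kappa(a,b),\qquad \tfrac12\Phi_4''(a)=6\,\E_b\big[\kappa(a,b)(a*b)^2\big],\qquad
\kappa(a,b)=\frac{(1+\gamma b-b^2)^2}{(1+ab)^3}.
\]
For $|a|\le1/8$ and $b\in[-1/2,2]$ we have $1+ab\ge3/4$. On this set, $\kappa=O(1)$ and $|a*b|=O(|a|+|b|)$, and
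\begin{equation}\label{eq:kappa}
\kappa(a,b)=1+(2\gamma-3a)b+(\gamma^2-2-6\gamma a+6a^2)\,b^2+O(|b|^3).
\end{equation}

{\bf Step 2. Curvature.} Let $b$ be the posterior mean given any collection of the $Y_i$ and $Y'_i$ with distinct indices. Let $t\le s$ be the sum of the second moments of their separate posterior means. We claim that, for small enough $\alpha$,
\begin{equation}\label{eq:curv}
1+t/5\le\tfrac12\Phi_2''(a)\le1+3t/10\qquad\text{for all }|a|\le\alpha .
\end{equation}
By Taylor's formula at $a=0$, adding one observation raises $\E b^2$ by $O(\E a^2)$. It raises $\E b^4$ by $O(\E a^2\,(\alpha^2+\E b^2))$. Adding the observations in turn gives $\E b^2=O(t)$ and then $\E b^4=O(\alpha^2t)$. Hence $\E|b|^3=O(\alpha t)$.

Since $\gamma^2-2=1/4$, the expansion (\ref{eq:kappa}) gives $\frac12\Phi_2''(a)=1+\E b^2/4+O(\alpha t)$. In particular $\frac12\Phi_2''=1+O(\alpha^2)$ for every such collection. Adding the observations in turn once more gives $\E b^2=t(1+O(\alpha^2))$. Thus $\frac12\Phi_2''(a)=1+t/4+O(\alpha t)$, which proves (\ref{eq:curv}).

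{\bf Step 3. Telescoping.} Put $s_i=s/m$, $s'_i=\E(a'_i)^2$ and $\nu=(m-1)s/(2m)\ge s/4$. Adding observations one at a time and using (\ref{eq:curv}), we get $\chi\ge s$ and
\[
\chi'\le\sum_is'_i+\frac3{10}\sum_{i<j}s'_is'_j\le rs\,\Big(1+\frac{3r\nu}{10}\Big).
\]
Next replace $Y'_i$ by $Y_i$ for $i=1,\dots,m$ in turn. We have $\E[a_i|Y'_i]=a'_i$ and $\E(a_i-a'_i)^2=s_i-s'_i$. By (\ref{eq:curv}), replacement $i$ raises the second moment by at least $(1+t_i/5)(s_i-s'_i)$, where $t_i=\sum_{j<i}s_j+\sum_{j>i}s'_j$. Summing gives
\[
\chi-\chi'\ge\sum_i(s_i-s'_i)+\frac15\sum_{i<j}(s_is_j-s'_is'_j)\ge(1-r)s\,\Big(1+\frac{(1+r)\nu}5\Big).
\]
Finally, $(1+r)/5-3r/10\ge1/10$. The ratio of the two large parentheses is therefore at most $1-\nu/20\le1-s/80$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk:ext}]
The network above height $h=O(\log\log d)$ was used only in (\ref{eq:cover}). A ReLU network with $O(L)$ layers and $d^{O(1)}$ units gives $\log|Z|=O(CL^2)=O(k\Lambda)$ by the same count. If messages take at most $Q$ values, the $mk$ messages sent from height $\ell_0$ partition a patch into rectangles with entropy at most $mk\log Q$. These cells determine the output, so Step 2 of the proof of Theorem~\ref{thm:lower} applies.
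\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Define $\lambda^\star_v(s)=\psi_v(s,x_v)$ at the leaves, and $\lambda^\star_v(s)=\sum_a\psi_v(s,a)\prod_{v'\in\cC(v)}\lambda^\star_{v'}(a)$ at the other non-root nodes. Then $\mu_\star(y|\bx)\propto\prod_{v\in\cC(\rt)}\lambda_v^\star(y)$, so each $\lambda^\star_v$ is needed only up to a scalar.

Let $P=\lfloor(C-1)/(mS)\rfloor-1$, so that $P\ge1$ and $P\asymp C$. Put $n=S(P+1)^{m+1}$. Let $A_0$ be the least power of two that is at least $4K(2K^2)^m$, and let $A_1=A_0SK(8K^2)^m$. For a large constant $A_2\ge A_1$, let $\beta$ be the least power of two with
\[
\beta\ge\max\{A_2n,\ (A_2d/\delta)^{1/P}\}.
\]

{\bf Step 1. Encoding.} A node $v$ in layers $2,\dots,L$ sends integers $z_{v,s,j}\in[0,\beta^2]$ for $s\in[S]$ and $0\le j\le P$. They represent $\lambda_v(s)=\sum_jz_{v,s,j}\beta^{-j}$. We maintain, for all $s,s'$,
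\begin{equation}\label{eq:invariant}
\beta\le z_{v,s,0}\le\lambda_v(s)\le\min\{2z_{v,s,0},\ A_1\beta,\ 2K^2\lambda_v(s')\}.
\end{equation}
Each rank writes into its own $S(P+1)$ channels, and one further channel stays zero. Pooling then concatenates the messages of the children. Subtracting the spare channel undoes the normalization. A leaf uses a table with $S$ entries to send the integer part and the first $P$ base-$\beta$ digits of $2K\beta\,\psi_v(s,x_v)$, which satisfies (\ref{eq:invariant}).

{\bf Step 2. The update.} Index the children of $v$ by $i\in[m]$, and let $e_i=\lfloor\log_2(z_{i,1,0}/\beta)\rfloor$. By (\ref{eq:invariant}), $0\le e_i\le E:=\lfloor\log_2A_1\rfloor$ and $\lambda_i(a)/(2^{e_i}\beta)\in[1/(2K^2),8K^2]$. Let $\tilde\psi$ be $\psi_v$ truncated after $P$ base-$\beta$ digits. Then
\[
W(s):=A_0\beta\sum_a\tilde\psi(s,a)\prod_{i=1}^m\frac{\lambda_i(a)}{2^{e_i}\beta}\ \in\ [2\beta,\,A_1\beta].
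\]
Expanding $\tilde\psi$ and each $\lambda_i$ into digits writes $W(s)$ as a sum of $n$ nonnegative terms. Truncate each term to its integer part and $P$ base-$\beta$ digits. Define $z_{v,s,j}$ by adding these position by position, without carrying.

All these sums are at most $\max\{n,A_1\}\beta\le\beta^2$. Also $z_{v,s,0}\ge W(s)-n\ge W(s)/2$, and $W(s)-n\beta^{-P}\le\lambda_v(s)\le W(s)$. It follows that $\lambda_v(s)$ is proportional to $\sum_a\psi_v(s,a)\prod_i\lambda_i(a)$, up to a factor $1+O(\beta^{-P})$. The entries of the latter vector differ by a factor of at most $K^2$. So (\ref{eq:invariant}) is preserved when $A_2$ is large.

{\bf Step 3. Implementation.} Each term of $W(s)$ is a fixed power of two times an integer
\[
I=(\text{a fixed digit of }\tilde\psi)\cdot\prod_i2^{E-e_i}z_{i,a,j_i}\le\beta^{O(1)}.
\]
It is thus a function of $2m$ integers in $[0,\beta^2]$. Encode these linearly as one integer of size $\beta^{O(1)}$ and interpolate. This computes all digits of the term with one hidden layer of width $\beta^{O(1)}$.

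When $J$ exceeds a suitable constant, we use Lemma~\ref{lem:arith} instead, with $r\asymp\min\{J,\log\beta\}$ and $b\le2\beta^{O(1/r)}$. The factor $2^{E-e_i}$ is a step function of an integer with $O(1)$ steps. Forming $I$ takes $O(1)$ products. Each digit of the term is a fixed linear combination of at most two numbers $\lfloor I/2^u\rfloor$ with $u\ge0$.

In both cases we treat all terms in parallel. The numbers $z_{v,s,j}$ are then linear functions of hidden layer $J-1$, where any spare layers copy nonnegative values. The width is
\[
O(nP)\,\beta^{O(1/J)}\le C^{O(1)}(d/\delta)^{O(1/(JC))},
\]
and the weights are $\beta^{O(1)}\le(Cd/\delta)^{O(1)}$. In layers $2,\dots,L$, the last hidden layer copies the digits. In layer $1$, it instead approximates $\log(\lambda_v(s)/\beta)$ within $\delta/(4m)$ and writes the result to channel $s$. This takes $O(1/\delta)$ units, because the argument lies in $[1,A_1]$.

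{\bf Step 4. Error.} Let ${\rm err}_v=\min_{t\in\R}\max_s|\log\lambda_v(s)-\log\lambda_v^\star(s)-t|$. The exact update is multilinear with positive coefficients, so ${\rm err}_v\le\sum_{v'\in\cC(v)}{\rm err}_{v'}+O(\beta^{-P})$. The errors in layer $1$ therefore sum to $O(d\beta^{-P})\le\delta/4$. The logits at the root are correct within $\delta/2$ up to a common shift, so the log-probabilities are correct within $\delta$.
\end{proof}

\subsection{Auxiliary lemma}

\begin{lemma}[Integer arithmetic]\label{lem:arith}
Let $b\ge2$ be a power of two and let $r\ge1$. On integers $0\le z,z'<b^r$, the product $zz'$ and any quotient $\lfloor z/2^u\rfloor$ with a fixed integer $u\ge0$ are computed by ReLU networks with $O(r)$ layers, width $O(b)$ and weights $b^{O(r)}$.
\end{lemma}

\begin{proof}
For an integer $t$,
\[
1\{z\ge t\}=\ReLU(z-t+1)-\ReLU(z-t),\qquad z'\,1\{z\ge t\}=\ReLU\big(z'-b^r+b^r1\{z\ge t\}\big).
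\]
Summing over $t=ib^{r-1}$ for $1\le i<b$ gives the leading base-$b$ digit of $z$ and its product with $z'$. Remove this digit, repeat, and accumulate the results. For the quotient, first multiply $z$ by a power of two below $b$ so that the divisor becomes a power of $b$. Then accumulate only the leading digits.
\end{proof}

\section{Proof of Theorem~\ref{thm:unet}}\label{app:unet}

For a potential $\psi$, let
\[
f_\psi(t)=\log\frac{\psi(2,1)+\psi(2,2)e^t}{\psi(1,1)+\psi(1,2)e^t}.
\]
With $g_{\downarrow,v}=f_{\psi_v}$ and $g_{\uparrow,v}=f_{\psi_v^{\sf T}}$, the recursion (\ref{eq:unet}) is belief propagation and returns $\bbm_\star$ exactly \cite[Proposition 5]{Mei24}. We have $f_\psi'(t)=\varsigma(t+a)-\varsigma(t+a')$ for some $|a|,|a'|\le2\log K$, and this is at most $\tanh(|a-a'|/4)$ in absolute value. Hence
\begin{equation}\label{eq:f}
|f_\psi|\le2\log K,\qquad |f'_\psi|\le\tau,\qquad |f'_\psi(t)|+|f''_\psi(t)|=O(e^{-|t|}).
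\end{equation}
Since $\Gamma_{n+1}\le(1+m)\Gamma_n$, shifting $n$ by a constant changes $\Gamma_n$ by a constant factor.

\begin{proof}[Proof of the upper bound]
Approximate each $f_\psi$ within $\eta=O(D^{-4})$ by Lemma~\ref{lem:spline}. Over all inputs and all nodes of height $j$, let $e_j$ be the largest error in $q_v$, and let $e'_j$ be the largest error in $b_v-h_v$. By (\ref{eq:f}), $e_j\le\eta\sum_{i\le j}(m\tau)^i$.

The input of $g_{\uparrow,v}$ is $b_{\pa(v)}-h_{\pa(v)}$ plus the messages of the siblings of $v$. Therefore
\[
e'_j\le\tau e'_{j+1}+\eta\sum_{i\le j+1}(m\tau)^i,\qquad e'_j\le4\log K,\qquad e'_L=0 .
\]
Iterating $n\le L$ times and exchanging the order of summation gives
\[
e'_0\le\frac{\eta\,\Gamma_n}{\tau(1-\tau)}+4\tau^n\log K\cdot1\{n<L\}.
\]
Take $n=\min\{L,L_\delta+O(1)\}$ so that the second term is at most $\delta/2$. A width $D=O((\Gamma_{L_\delta}/\delta)^{1/4})$ makes the first term at most $\delta/2$. The leaf values $h_v$ are exact and $\varsigma$ is $1$-Lipschitz, so the output error is at most $\delta$.
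\end{proof}

The same estimate bounds the error in $h_\rt$ by $me_{L-1}\le2d\eta$. Thus width $O((d/\delta)^{1/4})$ also suffices for a binary ConvNet with $J=C=2$, whose leaf blocks can be taken exact.

\begin{proof}[Proof of the lower bound]
Use the potentials
\[
\psi_v=\begin{pmatrix}K^{1/2}&K^{-1/2}\\1&K\end{pmatrix}\ \text{ at the leaves},\qquad
\psi_v=\begin{pmatrix}K&K^{-1}\\K^{-1}&K\end{pmatrix}\ \text{ elsewhere}.
\]
The leaf map is $f_0(t)=\frac12\log K+\log\frac{1+Ke^t}{K+e^t}$. It vanishes at some $t_0<0$, where $f'_0>0$ and $f''_0>0$. The other edges use one odd map $f$ in both directions, with $f'(t)=\sinh(2\log K)/(\cosh(2\log K)+\cosh t)$. Hence
\begin{equation}\label{eq:ising}
\tau te^{-t}\le f(t)\le\tau t\qquad\text{for }t\ge0 .
\end{equation}
Fix a U-Net of width $D$ with uniform error at most $\delta$.

{\bf Step 1. A change that the network cannot see.} Let $w$ have height $1$. Set the values $z-3/2$ of its leaves to $(t_1,t_2,t_0,\dots,t_0)$. The exact value of $h_w$ is then $f_0(t_1)+f_0(t_2)$. The network's value is $g_1(t_1)+g_2(t_2)$ plus a constant, where each $g_i$ has $O(D^2)$ knots.

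In a small fixed neighborhood of $(t_0,t_0)$, the curve $f_0(t_1)+f_0(t_2)=0$ is the graph of a bi-Lipschitz function. It therefore contains a point where each $t_i$ is at distance $\Omega(D^{-2})$ from the knots of $g_i$. This point is the center of a segment of length $\Omega(D^{-2})$ on which $g_1+g_2$ is constant. The exact value is uniformly strongly convex on the segment and zero at its center. At one endpoint it is thus at least $c_1D^{-4}$, for a constant $c_1>0$.

Consequently, for each $\eta\in[0,c_1D^{-4}]$, there are two inputs below $w$ with the same network value of $h_w$ and with exact values $0$ and $\eta$. Both lie in a fixed bounded set.

{\bf Step 2. Aligning the changes.} Fix a leaf $u$, let $u_j$ be its ancestor of height $j$, and let $2\le n\le L$. Let $\bz$ use the first input at every node of height $1$. Let $\bz'$ switch to the second input at every such node below $u_n$, except $u_1$. Then $\bbm_\NN(\bz)_u=\bbm_\NN(\bz')_u$.

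Under $\bz$, all exact messages between non-leaf nodes vanish. Under $\bz'$, consider the exact recursion. Let $H_j$ be the value of $h_v$ at the nodes $v\ne u_j$ of height $j$ below $u_n$. Let $T_j=b_{u_{j+1}}-q_{u_j}$ for $j<n$, and set $T_n=0$. Then
\[
H_1=\eta,\qquad H_{j+1}=mf(H_j),\qquad T_j=f(T_{j+1})+(m-1)f(H_j)\quad(1\le j<n).
\]
Suppose that $\eta\,\Gamma_n\le\tau^n$. The upper bound in (\ref{eq:ising}) gives $\sum_{j<n}H_j\le\eta\sum_{j\le n}(m\tau)^j\le1$, and then $\sum_{j<n}T_j\le m/(1-\tau)$. The factors $e^{-t}$ in the lower bound of (\ref{eq:ising}) therefore have a product bounded away from zero. Hence
\[
f(T_1)=\Omega\Big(\eta\sum_{j=1}^{n-1}\tau^{j+1}(m\tau)^{j-1}\Big)=\Omega(\eta\,\Gamma_n).
\]
The exact input to the last decoder edge changes by $f(T_1)$. That edge's map and $\varsigma$ have positive derivatives, and their arguments stay in a fixed compact set. So $\bbm_\star(\bz')_u-\bbm_\star(\bz)_u\ge c_2\,\eta\,\Gamma_n$ for a constant $c_2>0$.

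{\bf Step 3. Conclusion.} Let $n\le L$ be the largest integer with $\tau^n\ge3\delta/c_2$, and put $\eta=3\delta/(c_2\Gamma_n)$. Then $\eta\,\Gamma_n\le\tau^n$. For small $\delta_0$ we also have $n\ge2$ and $|n-L_\delta|=O(1)$. If $\eta\le c_1D^{-4}$, the Bayes denoiser changes by at least $3\delta$ at $u$ while the network output does not change, a contradiction. Therefore $D^4>c_1/\eta=\Omega(\Gamma_{L_\delta}/\delta)$.
\end{proof}

\subsection{Auxiliary lemma}

\begin{lemma}[Approximation with two hidden layers]\label{lem:spline}
For each $n\ge2$, some ReLU network $g$ with two hidden layers of width $O(n)$ satisfies $\sup_\R|g-f_\psi|=O(n^{-4})$ and $|g|\le2\log K$.
\end{lemma}

\begin{proof}
Let $g$ interpolate $f_\psi$ linearly at the knots $\pm2\log(n^2/i)$ for $i\in[n^2]$, and be constant beyond the extreme knots. The interval between knots $i$ and $i+1$ has length at most $2/i$, and $|f''_\psi|=O(i^2/n^4)$ there by (\ref{eq:f}). Beyond the extreme knots, $f_\psi$ varies by $O(n^{-4})$. This gives both bounds.

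We realize $g$ by the method of \cite{DDFHP22}. After adding dummy knots, group the intervals into $O(n)$ runs of $n$ consecutive intervals. Subtract the interpolant of $g$ at the endpoints of the runs, which needs $O(n)$ units. On one run, with knots $t_0<\dots<t_n$, the remainder vanishes at both ends. It is thus a linear combination of the $n-1$ linearly independent hat functions with peak $t_{n-1}$, right foot $t_n$, and left foot $t_i$ for $0\le i\le n-2$.

Group all hats by the index $i$, the sign of the coefficient, and the parity of the run. Up to its sign, the sum over one group equals $\ReLU(\phi)$, where $\phi$ is defined as follows. Extend the left side of each hat linearly to the start of its run. Interpolate the nonpositive end values between runs, and extend by constants outside. All knots of $\phi$ are peaks or endpoints of runs. A common first layer of width $O(n)$ therefore produces every such $\phi$, and the second layer needs one unit for each of the $O(n)$ groups.
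\end{proof}

\end{document}
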